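# Randomized Deferral Yields Better-Than-Greedy Attribution Orderings at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based attribution ranks the $m$ regions of an image and is scored by the area under the insertion curve (AUC). For monotone submodular scores, PhaseWin approaches the greedy ratio $1-1/e$ at reduced cost. We show that a linear number of evaluations suffices to surpass greedy search. Our algorithm defers promising regions at random and discounts them after each deferral. With $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ evaluations and high probability, a single ordering attains ratio $1-(1-k/m)^{m/k}-\varepsilon$ at every prefix length $k\ge\varepsilon m$. It also attains $5/6-\varepsilon$ of the optimal AUC, whereas greedy search can fall below $0.79$. The prefix ratio is optimal for $k\le m/2$. For the AUC, ratio $0.864$ requires exponentially many evaluations, and every constant ratio above $1/2$ requires $\Omega(m)$.

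## 1. Introduction

An attribution method explains a prediction by ordering image regions so that revealing them one at a time restores the model's score quickly. Greedy search builds such an ordering with a quadratic number of forward passes. Gu et al. [1] introduced PhaseWin to reduce this cost. Their main theorem gives ratio $1-1/e-o(1)$ for a monotone submodular score at a prescribed size $k$. The journal version [2] transfers this constant to the AUC of a complete ordering, under further structural assumptions.

Both results take greedy search as the standard to be matched. This is justified when $k$ is negligible compared with $m$, where $1-1/e$ is optimal [3, 4]. An insertion curve, however, continues until the whole image is revealed, so most of its prefixes contain a constant fraction of the regions. This leads to the following question.

> **Can one ordering, computed with linearly many evaluations, beat the greedy guarantee along the insertion curve?**

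We show that it can. Greedy search is misled by regions that look marginally better than the optimal ones. Our algorithm, **DeferSearch**, accepts a qualifying region only with small probability and otherwise lowers its priority. An adversary must then supply much better decoys, or more decoys than the image contains.

Our contributions are:

- **A stronger prefix guarantee.** One ordering attains, up to $\varepsilon$, the ratio
$$\alpha(\rho)=1-(1-\rho)^{1/\rho},\qquad \rho=k/m,$$
at all prefixes simultaneously. This exceeds $1-1/e$ for every $\rho>0$ and equals $3/4$ at $\rho=1/2$.
- **Ratio $5/6$ for the area-weighted AUC.** It is obtained with linearly many evaluations and lies beyond the reach of any analysis of greedy search.
- **Limits.** The prefix ratio is optimal on the first half of the curve, the evaluation count has optimal order in $m$, and the AUC ratio is within $0.031$ of the best possible.

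## 2. Related Work

**Optimizing an ordering.** The best published polynomial-query AUC guarantee that we know is $1-1/e$. It follows from the greedy bound [3] and also holds for more general sequential objectives [5]. Rubinstein and Zhao [6] improve the greedy constant when the budget is random. We borrow their ideas of comparing different steps with solutions of different sizes and of summing hard instances. Their proof that greedy is optimal allows a ground set much larger than the budget, so it does not cover complete orderings. Bienkowski et al. [7] improve the uniform all-prefix ratio, which by [4] cannot be done with polynomially many evaluations.

**Submodular maximization algorithms.** Descending thresholds [8, 9] and subsampling [10] give $1-1/e-\varepsilon$ at linear or nearly linear cost. Our pass structure comes from [8]. The closest earlier result is due to Filmus, Schwartz and Smal [11], who build on measured continuous greedy [12]. They obtain $\alpha(\rho)$ in polynomial time for one budget fixed in advance, with matching hardness when $1/\rho$ is an integer. Related bicriteria bounds appear in [13]. The function $\alpha$ is thus known. What is new here is attaining it with a single ordering and linearly many evaluations, together with the AUC bounds. Our discounts are a discrete counterpart of the factor $1-x_e$ in [12], and they resemble the random multipliers used in online matching [14].

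## 3. Method

### 3.1 The Ordering Problem

Let $\mathcal V$ consist of $m$ regions with areas $a_e>0$ summing to one, and let $a_{\max}=\max_e a_e$. For a vector $w$, write $w(T)=\sum_{e\in T}w_e$.

The score $\mathcal F:2^{\mathcal V}\to\mathbb R_+$ is monotone submodular, and $\mathcal F(e\mid S)=\mathcal F(S\cup\{e\})-\mathcal F(S)$. Constant scores are trivial. Subtracting $\mathcal F(\emptyset)$ and rescaling, we may assume $\mathcal F(\emptyset)=0$ and $\mathcal F(\mathcal V)=1$. Ratios proved after this normalization carry over to the original score.

An ordering $\pi$ has prefixes $S_j=\{\pi_1,\dots,\pi_j\}$. Its insertion AUC, as in [1, 2], is
$$
\mathrm{AUC}(\pi)=\sum_{j=1}^m a_{\pi_j}\mathcal F(S_j)
=\sum_{j=1}^m\mathcal F(\pi_j\mid S_{j-1})\bigl(1-a(S_{j-1})\bigr).\tag{1}
$$
Let $\mathrm{AUC}^*$ be its maximum, and let $\mathrm{OPT}_k=\max_{|T|\le k}\mathcal F(T)$.

By submodularity, the marginal gains $w_e$ along any fixed ordering satisfy
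$$
w_e\ge0,\qquad w(\mathcal V)=1,\qquad w(T)\le\mathcal F(T)\quad\text{for all }T.\tag{2}
$$
Averaging (2) over a uniformly random ordering gives $\mathrm{OPT}_k\ge k/m$ and $\mathrm{AUC}^*\ge1/2$.

### 3.2 Search with Randomized Deferral

Each region carries a discount $b_e$, initially one. It qualifies when its discounted gain per unit area reaches the current threshold.

**Algorithm 1: DeferSearch$(\varepsilon,\tau_0)$.** Put $q=1-\varepsilon$.

1. Set $S=\emptyset$ and $b_e=1$ for all $e$.
2. For $\tau=\tau_0,q\tau_0,q^2\tau_0,\dots$, as long as $\tau\ge\varepsilon$, make a *pass* over the regions $e\notin S$. Evaluate $\mathcal F(e\mid S)$ once. While $e\notin S$ and $b_e\mathcal F(e\mid S)\ge\tau a_e$, do the following.
   - If $a(S)<\varepsilon$ or $b_e\le\varepsilon$, append $e$ to $S$. This is a *forced acceptance*.
   - Otherwise make a *toss*. With probability $\varepsilon$, append $e$ to $S$. With probability $q$, defer it by setting $b_e\leftarrow qb_e$.
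3. Append the remaining regions in any order.

A deferred region survives with probability $q$, while its weight $a_e/b_e$ grows by the factor $1/q$. The total weight of an unknown optimal set is therefore preserved in expectation by every toss. Meanwhile, each accepted region gains at least $\tau$ times its inflated weight. The improvement comes from this difference.

### 3.3 Theory Analysis

We first record how much can be achieved by imitating greedy search.

**Proposition 3.1.** *With equal areas, there are instances on which greedy search has ratio $1-1/e+o(1)$ at $k=m/2$ and AUC ratio at most $\frac23+\frac1{3e}+o(1)$. The latter constant is below $0.79$.*

*Proof.* Let $m=2k$, fix $O$ of size $k$, and use the standard monotone submodular example
$$\mathcal F(S)=1-\bigl(1-|S\cap O|/k\bigr)(1-1/k)^{|S\setminus O|}.$$
While $S\cap O=\emptyset$, all gains are equal, so greedy may take $\mathcal V\setminus O$ first. A slightly smaller base forces this choice. Its $k$-th prefix has value $1-1/e+o(1)$, and its AUC tends to $\frac12+\frac1{4e}$. Placing $O$ first gives value $1$ and AUC at least $3/4$. ∎

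**Theorem 3.2 (Approximation Guarantee).** *There are absolute constants $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\tau_0\ge\varepsilon^{-2}$. DeferSearch makes $O(m\varepsilon^{-1}\log\tau_0)$ evaluations on every run. With probability at least $1-6m\exp(-\varepsilon^8/a_{\max})$, its ordering satisfies both statements below.*

*(i) If the areas are equal, then for every $k\ge m/\tau_0$,*
$$\mathcal F(S_k)\ge\Bigl(1-(1-k/m)^{m/k}-C\varepsilon\Bigr)\mathrm{OPT}_k .$$

*(ii) For equal or unequal areas,*
$$\mathrm{AUC}(\pi)\ge\Bigl(\tfrac56-C\varepsilon\Bigr)\mathrm{AUC}^*.$$

The proof is in Appendices A and B. For fixed $\varepsilon$ and regions of comparable area, the failure probability is $e^{-\Omega(m)}$.

**Remark 3.3.** Taking $\tau_0=\varepsilon^{-2}$ gives linear cost and covers all $k\ge\varepsilon^2m$. Taking $\tau_0=\max(m,\varepsilon^{-2})$ covers every $k$ at cost $O(m\varepsilon^{-1}\log(m/\varepsilon))$.

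One prescribed $k<\varepsilon^2m$ can also be served at linear cost. Prepend the output of the deterministic $(1-1/e-\varepsilon)$-approximation of [9], which uses $O(m/\varepsilon)$ evaluations. This gives (i) at that $k$, because $\alpha(\rho)=1-1/e+O(\rho)$. It lowers the AUC by at most $\varepsilon^2$.

| Method | Prefix ratio | AUC ratio | Evaluations, fixed $\varepsilon$ |
|---|---|---|---|
| Greedy [3] | $1-1/e$, all $k$ | between $1-1/e$ and $0.79$ | $O(m^2)$ |
| PhaseWin [1, 2] | $1-1/e-o(1)$ | up to $1-1/e$, conditional | near-linear, conditional |
| Fast greedy [9, 10] | $1-1/e-\varepsilon$, one $k$ | not addressed | $O(m)$ |
| Filmus et al. [11] | $\alpha(k/m)-o(1)$, one $k$ | not addressed | polynomial |
| **DeferSearch** | $\alpha(k/m)-\varepsilon$, all $k\ge\varepsilon m$ | $5/6-\varepsilon$ | $O(m)$ |

**Time Complexity Analysis.** We store $\mathcal F(S)$, so a pass costs at most $m$ evaluations and tosses cost none. There are at most $1+\varepsilon^{-1}\ln(\tau_0/\varepsilon)$ passes. This proves the evaluation bound.

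## 4. Limits of Any Search

**Theorem 4.1.** *Consider equal areas and randomized algorithms whose ratios hold in expectation. For infinitely many $m$, the following worst-case evaluation counts are necessary.*

*(a) For rational $\rho\in(0,1/2]$, any constant ratio above $\alpha(\rho)$ at $k=\rho m$ requires $e^{\Omega(m)}$ evaluations.*

*(b) AUC ratio $0.864$ requires $e^{\Omega(m)}$ evaluations.*

*(c) Any constant AUC ratio above $1/2$ requires $\Omega(m)$ evaluations, even for additive scores.*

The proof is in Appendix C. Parts (a) and (b) use Vondrák's symmetry-gap technique [15]. Part (a) is included for completeness; compare [11, 13]. The constant in (c) is sharp, since a random ordering attains $1/2$ without evaluations. Nearly linear lower bounds for a single budget appear in [9, 16].

## 5. Conclusion

Randomized deferral gives one ordering that beats the greedy guarantee on dense prefixes and on the insertion AUC, at linear cost. The exact polynomial-query AUC ratio remains open between $5/6$ and $0.864$. Our results are asymptotic, and we report no experiments. Like the theorem of [1], they assume monotone submodularity, which practical attribution scores need not satisfy [2].

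## Appendix A. Full Proof of Theorem 3.2

We may assume $a_{\max}\le\varepsilon^2$, since otherwise the probability bound is vacuous. All implicit constants in this appendix are absolute.

### A.1 Weights and Clock

In each state of the algorithm, define
$$
\nu_e=\frac{a_e}{b_e}\mathbf 1[e\notin S],\qquad u(S)=\sum_{e\in S}\frac{a_e}{b_e}.
$$
The discount of an accepted region stays frozen. Discounts and marginal gains never increase. Hence, throughout a pass with threshold $\tau<\tau_0$,
$$
\mathcal F(e\mid S)\le(\tau/q)\,\nu_e\quad\text{for all }e.\tag{3}
$$
After the last pass, (3) holds with $\tau=\varepsilon$.

Let $h$ interpolate linearly between the points $(u(S_j),\mathcal F(S_j))$ produced during the passes, starting at $(0,0)$. Extend it as a constant beyond the last point. On the $j$-th segment, put $B(u)=1-a(S_{j-1})$, and put $B=0$ afterwards.

On a segment created at threshold $\tau$, the acceptance test gives $h'\ge\tau$. On every segment we also have $B(u)\ge1-u$. By (1),
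$$
\mathrm{AUC}(\pi)\ge\int_0^\infty B(u)h'(u)\,du.\tag{4}
$$

We now fix the solutions used for comparison. Let $O_k$ be an optimal set of size $k$. Let $w$ be the gain vector of an AUC-optimal ordering. Sort the regions by nonincreasing $w_e/a_e$, and let $\sigma_e$ be the area strictly before $e$ in this *sorted order*. Adjacent exchanges in (1), with $w$ held fixed, show that
$$
\mathrm{AUC}^*\le\sum_e w_e(1-\sigma_e).\tag{5}
$$

### A.2 Concentration

Put $\theta=-\ln(q)/\varepsilon\in[1,1+\varepsilon]$. For a fixed set $T$, let $M^T$ be the cumulative change in $\nu(T)$ caused by tosses. Let $N$ be the cumulative change caused by tosses in
$$\sum_e\nu_e\ln(1/b_e)-\theta u(S).$$

Consider a toss on $e$. It changes $\nu_e$ by $-\nu_e$ with probability $\varepsilon$, and by $\varepsilon\nu_e/q$ with probability $q$. In either case, the change in $N$ is this change multiplied by the pre-toss value of $\ln(1/b_e)+\theta$. Thus $M^T$ and $N$ are martingales.

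Their increments have magnitude at most $a_e\varepsilon^{-1}(\ln(1/\varepsilon)+2)$. Each region is tossed at most $1+\varepsilon^{-1}\ln(1/\varepsilon)$ times, and $\sum_ea_e^2\le a_{\max}$. For small $\varepsilon$, the squares of these predictable bounds therefore sum to at most $V=a_{\max}/(2\varepsilon^4)$ on every run.

By the maximal Azuma–Hoeffding inequality, each martingale leaves $[-\varepsilon^2,\varepsilon^2]$ with probability at most
$$2\exp(-\varepsilon^4/(2V))=2\exp(-\varepsilon^8/a_{\max}).$$
Apply this to $N$, to every $M^{O_k}$, and to $M^T$ for every initial segment $T$ of the sorted order, including $\mathcal V$. These are at most $2m+1$ martingales.

**From now on, assume that all of them stay in $[-\varepsilon^2,\varepsilon^2]$.** The rest of the proof is deterministic.

Forced acceptances only lower $\nu$. Consequently, in every state,
$$
\nu(T)\le a(T)+\varepsilon^2,\qquad \nu(I)\le a(I)+2\varepsilon^2\tag{6}
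$$
for each set $T$ just listed and each interval $I$ of the sorted order.

The next lemma shows that about $e^{-u}$ of the area remains at clock value $u$. More remains if the discounts are uneven. Write $D(r)=r-1-\ln r\ge0$.

**Lemma A.1.** *In any state, let $u(S)\le u\le\ln(1/\varepsilon)$ and $\kappa=e^{-u}$. Then*
$$
\kappa+\kappa\sum_e\nu_eD(b_e/\kappa)\le1-a(S)+\kappa(4\varepsilon u+2\varepsilon^2).\tag{7}
$$

*Proof.* Hold $u$ and $\kappa$ fixed. From the start of the run, follow
$$X=\sum_e\nu_e\bigl(\ln(\kappa/b_e)-1\bigr)-\theta u(S).$$
Initially $X=-u-1$. Tosses contribute $N-(u+1)M^{\mathcal V}\le(2+u)\varepsilon^2$.

A forced acceptance changes $X$ by $-\nu_e(\ln(\kappa/b_e)+\theta-1)$. This is nonpositive if $b_e\le\varepsilon$, since $\varepsilon\le\kappa$. All other forced acceptances precede the first toss. They have $b_e=1$ and total area at most $2\varepsilon$, so they contribute at most $2\varepsilon u$. Hence
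$$X+\theta u(S)\le-1+4\varepsilon u+2\varepsilon^2 .$$
Finally, $\sum_e\nu_eb_e=1-a(S)$ gives
$$\kappa\sum_e\nu_eD(b_e/\kappa)=1-a(S)+\kappa\bigl(X+\theta u(S)\bigr).\qquad∎$$

### A.3 Proof of Part (i)

Let $\rho=k/m\ge1/\tau_0$. Until the $k$-th acceptance, $\nu(O_k)\le(1+\varepsilon)\rho$. For $\rho\ge\varepsilon$ this follows from (6). For $\rho<\varepsilon$ it holds because no toss has yet occurred. After the first pass, submodularity and (3) therefore give
$$
\mathrm{OPT}_k-\mathcal F(S)\le(\tau/q)(1+\varepsilon)\rho.\tag{8}
$$
If the passes end before $k$ regions are accepted, (8) holds with $\tau=\varepsilon$. Since $\mathrm{OPT}_k\ge\rho$, the ratio is then $1-O(\varepsilon)$.

Otherwise, on each of the first $k$ segments,
$$h'\ge(1-2\varepsilon)(\mathrm{OPT}_k-h)/\rho .$$
This follows from (8), or from $h'\ge\tau_0\ge1/\rho$ during the first pass. Integrating up to $u=u(S_k)$ gives
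$$
\mathcal F(S_k)\ge\bigl(1-e^{-u/\rho}-O(\varepsilon)\bigr)\mathrm{OPT}_k .
$$

It remains to show that $e^{-u/\rho}\le(1-\rho)^{1/\rho}+O(\varepsilon)$. If $\rho<\varepsilon$, this follows from $u\ge\rho$. If $u>\ln(1/\varepsilon)$, the left side is at most $\varepsilon$.

In the remaining case, $u\ge\rho\ge\varepsilon$, and (7) gives $1-\rho\ge\kappa(1-6\varepsilon u)$. The tangent inequality for the convex function $x^{1/\rho}$ at $\kappa$ yields
$$
(1-\rho)^{1/\rho}\ge e^{-u/\rho}(1-6\varepsilon u/\rho)\ge e^{-u/\rho}-6\varepsilon/e.\qquad∎
$$

### A.4 Proof of Part (ii)

At time $t=1-e^{-u}$, we compare the current prefix with the best regions of total area about $s(t)$, plus a fraction $c(t)$ of all other regions. We then average these comparisons with weight $y(t)$. Appendix B constructs the three functions.

**Lemma A.2.** *Let $c(t)=0$ for $t<9/25$, and let $c(t)=1-\frac43(1-t)$ otherwise. There is a continuous function $y$ on $(0,1]$ such that, with*
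$$P(t)=\int_t^1y,\qquad s(t)=\frac65\int_0^ty\,(1-c),$$
*the following hold:*

1. *$P(0)=5/6$ and $0<y(t)\le t^{-1/2}$.*
2. *$y(t)\le3/4$ and $s(t)\ge1/2$ whenever $c(t)>0$.*
3. *$P(t)+(1-t)y(t)s(t)\le1-t$.*

Define
$$T_t=\{e:\sigma_e\le s(t)\},\qquad R(t)=w(T_t)+c(t)\,w(\mathcal V\setminus T_t).$$
By the definition of $s$, the integral of $y(1-c)$ over $\{t:s(t)<\sigma_e\}$ is at most $\frac56\sigma_e$. Together with (5), this gives
$$
\int_0^1yR\,dt\ge\frac56\sum_ew_e(1-\sigma_e)\ge\frac56\,\mathrm{AUC}^*.\tag{9}
$$

We claim that for almost every $u\in(\varepsilon^2,\ln(1/\varepsilon))$, with $\kappa=e^{-u}$ and $t=1-\kappa$,
$$
\kappa y\,\bigl(R-O(\varepsilon)\bigr)\le\kappa y\,h+\bigl(B-P+O(\varepsilon)\bigr)h'.\tag{10}
$$

Beyond the last segment, $h'=0$. There (3) and (6) give $h\ge1-O(\varepsilon)$, so (10) follows from $R\le1$.

Otherwise, take the state just before the acceptance whose segment contains $u$. The first pass ends by clock value $1/\tau_0\le\varepsilon^2$, because $h\le1$. Thus (3) applies. Write $T=T_t$, and set
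$$
z_e=1\quad(e\in T),\qquad z_e=\Bigl(1-\frac{1-c}{b_e}\Bigr)_+\quad(e\notin T).
$$
Add each $e\notin S$ to $S$ with probability $z_e$, and apply (2) and submodularity to the resulting set. Using (3), $\mathcal F(S)\le h$ and $\tau\le h'$, we obtain
$$
1-\sum_{e\notin S\cup T}(1-z_e)w_e\le h+\frac{h'}q\sum_e\nu_ez_e.\tag{11}
$$

*The left side of (11).* If $c=0$, it is at least $w(T)=R$. If $c>0$, then $a(T)\ge1/2$, so $w_e/a_e\le2$ outside $T$. These ratios are nonincreasing in the sorted order. Summation by parts with (6) gives
$$
\sum_{e\notin S\cup T}(1-z_e)w_e\le(1-c)\sum_{e\notin T}\frac{w_e}{a_e}\nu_e\le(1-c)\,w(\mathcal V\setminus T)+4\varepsilon^2 .
$$
In both cases, the left side is at least $R-4\varepsilon^2$.

*The right side of (11).* For every $r>0$,
$$\tfrac34\bigl(1-\tfrac4{3r}\bigr)_+\le D(r).$$
Indeed, $r+1/r-\ln r$ is minimized at $r=(1+\sqrt5)/2$, where it equals $1.7548\ldots>7/4$.

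It follows that $yz_e\le D(b_e/\kappa)$ outside $T$. For $c>0$ this uses Lemma A.2(2), and for $c=0$ we have $z_e=0$. Moreover, $\nu(T)\le s+2\varepsilon^2$ and $y\le2/\varepsilon$. By (7) and Lemma A.2(3),
$$
\kappa y\sum_e\nu_ez_e\le\kappa ys+B-\kappa+O(\varepsilon)\le B-P+O(\varepsilon).
$$
Multiplying (11) by $\kappa y$ proves (10).

Now integrate (10) over $u\in(\varepsilon^2,\ln(1/\varepsilon))$, using $dt=\kappa\,du$. The omitted ranges of $t$ have $y$-mass $O(\varepsilon)$. By (9), the left side is at least $\frac56\mathrm{AUC}^*-O(\varepsilon)$.

On the right, $\kappa yh-Ph'=-\frac{d}{du}(Ph)$. Its integral is at most
$$\tfrac56\,h(\varepsilon^2)\le\int_0^{\varepsilon^2}Bh'\,du,$$
because $B(u)\ge1-u$ wherever $h'>0$. Since $\int h'\le1$, (4) bounds the whole right side by $\mathrm{AUC}(\pi)+O(\varepsilon)$. Finally, $\mathrm{AUC}^*\ge1/2$ turns the additive error into a relative one. ∎

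## Appendix B. Proof of Lemma A.2

Put $v=\sqrt t$ and define
$$g(v)=78+172v-234v^2+156v^3,\qquad y(t)=\frac{g(v)}{300v}.$$
Since $g'=172-468v(1-v)>0$, we have $78\le g\le172$. Integration gives
$$P(t)=(1-t)\Bigl(1-\frac{25+78v-39v^2}{150}\Bigr).$$
This proves property 1.

The function $g(v)-225v$ is decreasing and is negative at $v=3/5$. Hence $y\le3/4$ for $v\ge3/5$. Let $W(v)=125\,s(v^2)$, so that $W'(v)=g(v)(1-c(v^2))$. For $v\le3/5$,
$$W=78v+86v^2-78v^3+39v^4 .$$
In particular, $W(3/5)=65.9664>125/2$. This proves property 2.

Property 3 is equivalent to
$$Q(v):=250v(25+78v-39v^2)-g(v)W(v)\ge0 .$$

**Case $v\le3/5$.** Expansion gives
$$Q/v=166-624v-206v^2+v^3\bigl(18330-38376v+21294v^2-6084v^3\bigr).$$
The bracket is decreasing on this range. It equals $3705$ at $1/2$ and exceeds $1656$ at $3/5$.

- On $(0,1/2]$, we get $Q/v\ge166-727v+3705v^3$. The minimum of this cubic, at $v^2=727/11115$, exceeds $42$.
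- On $[1/2,3/5]$, we get $Q/v\ge166-624v-206v^2+1656v^3$. This cubic is increasing there and equals $9.5$ at $1/2$.

**Case $v\ge3/5$.** Put $x=1-v\in[0,0.4]$. Then $g=172-172x+234x^2-156x^3$ and
$$W=W(1)-\tfrac43\bigl(172x^2-172x^3+160x^4-109.2x^5+26x^6\bigr).$$
Evaluating at $x=0.4$ gives $W(1)=92.094784<92.1$. Replace $W(1)$ by $92.1$, expand, and round the coefficients down. This gives $Q\ge158.8(1-x)+x^2G(x)$, where
$$
\begin{aligned}
G(x)={}&8143-54774x+129802x^2-151177x^3\\
&+116701x^4-73314x^5+30825x^6-5408x^7 .
\end{aligned}
$$
On $[0,0.4]$,
$$G(x)\ge8143-54774x+129802x^2-151177x^3+87375x^4 .$$
This quartic is convex, since its second derivative has negative discriminant. At $x=0.4$, its derivative is negative and its value exceeds $-437$. Thus $G>-437$ on the whole interval, and
$$Q\ge158.8\cdot0.6-0.16\cdot437>0.\qquad∎$$

## Appendix C. Full Proof of Theorem 4.1

Scores in this appendix are not rescaled to have $\mathcal F(\mathcal V)=1$.

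### C.1 Hiding a Good Set

The following lemma adapts the smoothing argument of [15].

**Lemma C.1.** *Let $r\ge2$ and $0<\eta<1$. For $(x_1,x_2)\in[0,1]^2$, put $\bar x=x_1/r+(1-1/r)x_2$. There are $\delta>0$ and smooth functions $\Psi(x_1,x_2)$ and $\bar\Psi(\bar x)$ such that:*

- *$\Psi(0,0)=0$, the first partials of $\Psi$ are nonnegative, and all its second partials are nonpositive;*
- *$\Psi=\bar\Psi(\bar x)$ whenever $|x_1-x_2|\le\delta$;*
- *$\bar\Psi(\bar x)\le1-(1-\bar x)^r+2\eta$ and $\Psi(x_1,0)\ge x_1-2\eta$.*

*Proof.* Put $\beta=1-\eta$ and
$$\psi=1-(1-\beta x_1)(1-\beta x_2)^{r-1},\qquad\bar\psi=1-(1-\beta\bar x)^r .$$
Both functions have the required derivative signs. Their values and gradients agree on the diagonal. With $d=x_1-x_2$, their difference is therefore $O(d^2)$ and its gradient is $O(|d|)$. The constants depend only on $r$ and $\eta$.

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\zeta>0$, let $\chi(d)=\chi_0(\zeta\ln(|d|/\zeta))$, with $\chi(0)=1$. Then $\chi=1$ for $|d|\le\delta:=\zeta e^{-1/\zeta}$, and $\chi=0$ for $|d|\ge\zeta$. Also $|d\chi'|+|d^2\chi''|=O(\zeta)$. Set
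$$\Psi=\chi\bar\psi+(1-\chi)\psi+\eta(3\bar x-\bar x^2),\qquad\bar\Psi=\bar\psi+\eta(3\bar x-\bar x^2).$$

In each first or second partial of $\Psi$, the terms involving derivatives of $\chi$ are $O(\zeta)$. The last summand has first partials at least $\eta/r$ and second partials at most $-2\eta/r^2$. It dominates these errors for small $\zeta$. The value bounds follow from $\bar\psi\le1-(1-\bar x)^r$ and $\Psi\ge\psi-O(\zeta^2)$. ∎

On a block of $n$ regions, choose a uniformly random subset $O$ of size $n/r$. Define $f_r(S)=\Psi(x_1,x_2)$, where $x_1$ and $x_2$ are the selected fractions of $O$ and of its complement in the block. The derivative signs make $f_r$ monotone submodular.

For fixed $S$, Hoeffding's inequality for sampling without replacement gives $|x_1-x_2|\le\delta$ except with probability $e^{-\Omega(n)}$. On that event, $f_r(S)=\bar\Psi(\bar x)$ depends only on the number of selected regions in the block.

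Now take a constant number of blocks, each of size $\Theta(m)$. Fix an algorithm's random bits and run it with $\bar\Psi$ in place of $\Psi$. Its queries and output prefixes are then independent of the hidden sets. Suppose it makes at most $e^{\gamma m}$ queries, for a sufficiently small $\gamma>0$. By a union bound, with probability $1-o(1)$ the true run is identical and every output prefix has the value given by $\bar\Psi$.

**Proof of (a).** Use one block with $r=1/\rho$. The algorithm's expected value is at most $\alpha(\rho)+2\eta+o(1)$, while the hidden set has value at least $1-2\eta$. Take $\eta$ small. ∎

**Proof of (b).** Use three blocks of areas $0.3$, $0.4$ and $0.3$. Let $\mathcal F$ be the sum of $10f_3$ on the first block, $9.8f_2$ on the second, and $7.5$ times the selected fraction of the third. All estimates below hold up to $O(\eta)+o(1)$.

Inserting the first hidden set, then the second, then the third block gives
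$$\mathrm{AUC}^*\ge10(0.95)+9.8(0.8)+7.5(0.55)=21.465 .$$

The algorithm's prefix values are bounded by a sum of three concave functions. At selected fraction $x$ of the respective block, their gains per unit area are $100(1-x)^2$, $49(1-x)$ and $25$. The pointwise best curve allocates area in decreasing order of these gains. For $0<\lambda<100$, its slope exceeds $\lambda$ on an initial interval of length
$$A(\lambda)=0.3\Bigl(1-\frac{\sqrt\lambda}{10}\Bigr)+0.4\Bigl(1-\frac\lambda{49}\Bigr)_++0.3\cdot\mathbf 1[\lambda<25].$$
Its area is
$$\int_0^{100}\Bigl(A-\frac{A^2}2\Bigr)d\lambda=50-\frac12\int_0^{100}(1-A)^2\,d\lambda .$$
Splitting at $25$ and $49$, the last integral evaluates to $62.9175\ldots$, so the area is below $18.542$. Since $18.542/21.465<0.864$, a small $\eta$ completes the proof. ∎

### C.2 Linearly Many Evaluations Are Necessary

Let $\xi\in\mathbb R^m$ have independent coordinates with density $\varphi(x)=\frac8{3\pi}\sin^4x$ on $[0,\pi]$. Write $\Phi$ for the joint density and $\mathbf 1_e$ for a coordinate vector.

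**Lemma C.2.** *Suppose a deterministic algorithm makes $n<m$ adaptive linear measurements. Let $p_v$ be the law of its transcript on input $\xi+v$. For every $H>0$,*
$$\frac1m\sum_e\mathrm{TV}(p_0,p_{H\mathbf 1_e})\le5H(n/m)^{1/4}.$$

*Proof.* By Gram–Schmidt and padding, assume that the $n$ measurement vectors are orthonormal. For a transcript $Y$, let $\Pi$ project onto their span, and let $L_Y$ be the affine space of inputs producing $Y$. By Fubini's theorem, the transcript has density
$$p_v(Y)=\int_{L_Y}\Phi(x-v)\,dx=\int_{L_Y}\Phi(x-\Pi v)\,dx .$$

The identity $\sin(x-d)\sin(x+d)=\sin^2x-\sin^2d$ gives
$$\sqrt{\varphi(x-d)\varphi(x+d)}\ge\varphi(x)\bigl(1-2d^2/\sin^2x\bigr)_+ .$$
This remains true if $x\pm d$ leaves $[0,\pi]$, because the right side is then zero. Multiply over the coordinates and apply Cauchy–Schwarz on $L_Y$ to obtain
$$\int\bigl(p_0-\sqrt{p_vp_{-v}}\bigr)_+\le\delta_v:=2\,\mathbb E\sum_l\frac{(\Pi v)_l^2}{\sin^2\xi_l}.$$
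The expectation refers to the run on input $\xi$.

It follows that $\int(\sqrt{p_v}-\sqrt{p_{-v}})^2\le2\delta_v$. Another application of Cauchy–Schwarz gives
$$\mathrm{TV}(p_0,p_v)\le\min\bigl(1,\delta_v+\sqrt{2\delta_v}\bigr)\le2.5\sqrt{\delta_v}.$$
Finally, $\sum_e\Pi_{le}^2=\Pi_{ll}$, $\sum_l\Pi_{ll}^2\le n$ and $\mathbb E\sin^{-4}\xi_l=8/3$. Therefore
$$\sum_e\delta_{H\mathbf 1_e}=2H^2\,\mathbb E\sum_l\frac{\Pi_{ll}}{\sin^2\xi_l}\le4H^2\sqrt{nm}.$$
Concavity of the square root finishes the proof. ∎

**Proof of (c).** Fix a small $p>0$ and put $H=p^{-2}$. Include each region in $O$ independently with probability $p$, and let
$$\mathcal F(S)=\frac1m\sum_{e\in S}\bigl(\xi_e+H\mathbf 1[e\in O]\bigr).$$
Placing $O$ first gives AUC at least $H(x-x^2/2)$, where $x=|O|/m$. Hence $\mathbb E\,\mathrm{AUC}^*\ge Hp(1-p)$ for $m\ge1/p$.

In (1), each region's weight is multiplied by a position coefficient in $[0,1]$. These coefficients average to $(m+1)/(2m)$. Conditioning on $e\in O$ amounts to replacing $O$ by $O\cup\{e\}$. Before division by $m$, this shifts the weight vector by $H\mathbf 1_e$ or leaves it unchanged.

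Every evaluation is a linear measurement. Apply Lemma C.2 with $O$ and the algorithm's random bits fixed. An algorithm making $n<m$ evaluations then satisfies
$$\mathbb E\,\mathrm{AUC}\le4+Hp\Bigl(\frac{m+1}{2m}+5H(n/m)^{1/4}\Bigr),$$
where $4$ bounds the contribution of $\xi$. Its ratio is therefore at most
$$\frac{\frac12+\frac1{2m}+4p+5p^{-2}(n/m)^{1/4}}{1-p}.$$
For any fixed ratio above $1/2$, choosing $p$ small enough forces $n=\Omega(m)$. ∎
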